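# Predictive Heterogeneity: Tight Computational Limits in Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive heterogeneity (Liu et al., 2023) is the largest gain in usable information obtained by dividing a dataset into $K$ environments. The information maximization (IM) algorithm searches for such a division. We determine how much an efficient search can guarantee in linear regression. Consider $N$ points with distinct integer feature vectors, dimension at most $N$, and entries bounded by $2^b$, where $\log N\le b\le N^{1-\epsilon}$ for a fixed $\epsilon>0$. We prove that two cases are NP-hard to distinguish under randomized reductions. In the first, the data consist of two equally large noiseless linear sub-populations, which explain all of the label variance. In the second, for every $K$, each division into $K$ environments explains only an $O(K/b)$ fraction of it. In both cases the pooled model explains nothing. Conversely, for $K\ge2$, a polynomial-time algorithm explains an $\Omega(\min\{1,K/b\})$ fraction on every such dataset, whatever its labels. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the optimal approximation ratio for the explained variance that IM maximizes is $\Theta(\min\{1,K/b\})$. The same ratio is optimal for predictive heterogeneity itself on data where the pooled model explains nothing.

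## 1 Introduction

Large datasets often pool sub-populations whose labels follow different mechanisms. A single model can then predict poorly even though a simple model would serve each sub-population well. Finding these sub-populations matters for scientific interpretation, fairness and generalization.

Liu et al. (2023) quantify this phenomenon by the *predictive heterogeneity*. They build it on predictive $\mathcal V$-information (Xu et al., 2020), so that it counts only information that a restricted model family can use. They also derive the IM algorithm, show that its objective is equivalent to the empirical measure, and report accurate estimates on linear examples. However, the restriction applies only to the predictors. The measure still optimizes over all divisions of the data, and they give no guarantee on the division that IM reaches. We ask how good a guarantee IM, or any efficient replacement, could have.

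For linear regression the answer is governed by the precision of the features. Let the feature vectors be distinct $b$-bit integer vectors of dimension at most $N$, with $\log N\le b\le N^{1-\epsilon}$. Normalize the measure by the label variance, and suppose that the pooled model explains nothing. We show that the heterogeneity with $K\ge2$ environments always lies between $\Omega(\min\{1,K/b\})$ and $1$, and that a division reaching the lower end can be found efficiently. Our main theorem states that the two ends are NP-hard to tell apart, under randomized reductions.

The hardness holds in a very favourable situation. There are two sub-populations of equal size, there is no noise, the linear model is correctly specified, and the sample size exceeds any prescribed power of the dimension. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient method can guarantee on such data more than a constant times what it could obtain from arbitrary labels. This remains true if the method may use more than two environments. For noiseless two-component regression, the earlier result we know is NP-hardness of finding an exact fit (Yi et al., 2014).

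The main difficulty is to make two linear models fit *every* point in one case, while no linear model is useful on more than a tiny fraction in the other. We obtain this from a test built on the iterated Sort function of Ambainis (2006). At depth $j$ the test lives in dimension $n^{O(2^j)}$ but has error $n^{-\Omega(3^j)}$. Its error can therefore be made smaller than any fixed negative power of the dimension.

## 2 Preliminaries on Predictive Heterogeneity and Label Cover

**Notations.** Logarithms are to base two, and $[m]=\{1,\dots,m\}$. A dataset is $\mathcal D=\{(x_i,y_i)\}_{i=1}^N$ with $x_i\in\mathbb R^d$ and empirical label variance $\operatorname{Var}(y)>0$. A division into $K$ environments is a matrix in
$$\mathcal W_K=\{W\in\mathbb R_+^{N\times K}:W\mathbf 1_K=\mathbf 1_N\}.$$
Thus soft assignments are allowed. So are empty environments, which do not affect the optimum.

We use the regression family of Liu et al. with affine predictors: $f[x]=\mathcal N(\theta^\top x+\theta_0,1)$, and $f[\emptyset]$ is any unit-variance Gaussian. Another fixed variance would only rescale the measure. For weights $w\in[0,1]^N$, the explained sum of squares is
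$$
\begin{aligned}
\operatorname{ESS}(w)&=\min_c\sum_iw_i(y_i-c)^2-\min_{\theta,\theta_0}\sum_iw_i(y_i-\theta^\top x_i-\theta_0)^2\\
&=\max_\theta\frac{\big(\sum_iw_i(z_i-\bar z)y_i\big)^2}{\sum_iw_i(z_i-\bar z)^2}.
\end{aligned}\tag{1}
$$
Here $z_i=\theta^\top x_i$, $\bar z$ is the $w$-weighted mean, and $0/0=0$.

**Definition 1 (Normalized Predictive Heterogeneity).** Let
$$
J(W)=\frac{\sum_{e=1}^K\operatorname{ESS}(W_{\cdot e})}{N\operatorname{Var}(y)},\qquad
R^2=\frac{\operatorname{ESS}(\mathbf 1_N)}{N\operatorname{Var}(y)},\qquad
h_K=\sup_{W\in\mathcal W_K}J(W)-R^2 .
$$

The quantity $J(W)\in[0,1]$ is the fraction of label variance explained within environments. Expanding the Gaussian log-density shows that the empirical predictive heterogeneity of Liu et al. is
$$\hat{\mathcal H}^{\mathscr E_K}_{\mathcal V}(X\to Y;\mathcal D)=\tfrac12\operatorname{Var}(y)\,h_K .$$
The objective minimized by IM, including its regularizer, is $\operatorname{Var}(y)(1-J(W))$.

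**Definition 2 ($b$-bit Dataset).** A dataset is a *$b$-bit dataset* if its feature vectors are distinct elements of $\mathbb Z^d$ with $\|x_i\|_\infty\le2^b$, its labels are rational, and $d\le N\le2^b$.

A *Label Cover* instance of size $n$ has at most $n$ vertices, an alphabet $\Sigma$ with $|\Sigma|\le n$, and possibly weighted edges $(u,v,\pi)$. Each edge joins a left vertex $u$ to a right vertex $v$, and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. A labeling satisfies the edge if $\pi$ sends the label of $u$ to that of $v$. The value is the largest fraction of edges that can be satisfied. Fractions of edges, and random edges, are taken according to weight.

We use the following result of Dinur and Steurer (2014, Corollary 1.4 of the arXiv version): *for every constant $c>0$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $(\log n)^{-c}$.* We take $c=7$ and call these YES and NO instances.

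## 3 Hardness of Predictive Heterogeneity

### 3.1 The Lower Bound

**Theorem 3 (Hardness with Two Noiseless Sub-populations).** Fix $\epsilon\in(0,1)$ and a polynomial-time computable integer function $b=b(N)$ with $\log N\le b\le N^{1-\epsilon}$ for large $N$. There is a randomized polynomial-time reduction from Label Cover with the following properties. With probability $1-o(1)$, its output is a $b$-bit dataset with $d\le N^\epsilon$, labels $\pm1$ and $R^2=0$, and:

1. For a YES instance, the data split into two halves, each with mean label zero, and there are $\theta_1,\theta_2$ with $y_i=\theta_e^\top x_i$ throughout half $e$. In particular, $h_2=1$.
2. For a NO instance, $h_K\le2^{13}K/b$ for every $K$.

**Corollary 4 (Limit on Information Maximization).** Let $b$ be as above, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No randomized polynomial-time algorithm can, on every $b$-bit dataset with $R^2=0$ and $h_2=1$, return with probability at least $2/3$ a number $K$ and a division $W\in\mathcal W_K$ with $J(W)>2^{13}K/b$.

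Both are proved in Appendix C.

Two choices of $b$ illustrate the statement. With $b=\lceil\log N\rceil$, the features are integers of magnitude at most $2N$, and for fixed $K\ge2$ no constant fraction of the heterogeneity can be guaranteed. With $b=\lfloor N^{1-\epsilon}\rfloor$ and $\epsilon<1/2$, even $N^{1-2\epsilon}$ environments cannot be guaranteed to explain more than $O(N^{-\epsilon})$ of the variance, although two environments explain all of it.

### 3.2 A Criterion for Small Heterogeneity

An environment may select points according to their labels, and this creates correlations easily. The following condition prevents it.

**Lemma 5 (Spread across Scales).** Suppose that all labels are $\pm1$ and that, for every $\theta$, at most $\mu N$ points satisfy $1\le|\theta^\top x_i|\le2$. Then $\operatorname{ESS}(w)\le64\mu N$ for every $w\in[0,1]^N$.

Informally, the nonzero values of each linear function are spread over many scales, so within any environment a few points dominate its variance. The proof is in Appendix A.

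### 3.3 A Test with Two Outcomes

Fix a Label Cover instance of size $n$ and a constant $j\ge1$. Throughout the reduction, $n$ is sufficiently large and implied constants may depend on $j$. Put
$$k=2^j,\qquad Q=n^{10},\qquad\rho=\lceil\log^2n\rceil,$$
and let $\ell$ be the least integer with $\rho^\ell\ge n$. A NO instance has value at most $\rho^{-3}$.

**Probes.** A *probe* is a list $t=((u_1,\psi_1),\dots,(u_\ell,\psi_\ell))$. Each $u_i$ is the left endpoint of a random edge, and each $\psi_i:\Sigma\to[\rho^4]$ is a uniformly random function. We draw $n^4$ probes once, making all these choices independently.

**Terms.** The vertices and probes are called *sites*. A vertex takes values in $\Sigma$. A probe takes values in $[\rho^4]^\ell$, a set of size at most $(\rho n)^4\le n^5$. Let $\Omega$ be the set of all assignments of values to sites, with no consistency required. Write $[s=a]$ for the indicator, on $\Omega$, that site $s$ has value $a$. There are fewer than $Q$ indicators.

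A *term of order $r$* is a product of at most $r$ indicators, so there are at most $Q^r$ such terms. A term is *illegal* if it contains one of the following pairs of factors:

- $[u=a][v=a']$, where $(u,v,\pi)$ is an edge and $\pi$ does not send $a$ to $a'$;
- $[u_i=a][t=\beta]$, where $(u_i,\psi_i)$ is the $i$-th entry of probe $t$ and $\psi_i(a)\ne\beta_i$.

Let $\mathcal L$ be the space of functions on $\Omega$ spanned by terms of order $4k$. Fix a default value at each site. The terms that use distinct sites and no default values form a basis of $\mathcal L$, in which each term has coordinates in $\{0,\pm1\}$. We identify functions in $\mathcal L$ with their coordinate vectors.

**The Sort function.** Let
$$S_1(s_1,s_2,s_3,s_4)=\tfrac12(s_1s_2+s_2s_3+s_3s_4-s_4s_1).$$
On $\{\pm1\}^4$ this equals $s_2s_3$ if $s_2=s_4$, and $s_1s_2$ otherwise. It therefore takes values $\pm1$. Put $S_0(s)=s$, and obtain $S_{i+1}$ by applying $S_1$ to four copies of $S_i$ on disjoint variables. Then $S_j$ has $4^j$ variables and degree $k$, and $2^kS_j$ has integer coefficients.

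**The test.** For each $i\in[4^j]$, independently choose a uniform probe $t_i$ from the $n^4$ probes and a uniformly random function $\phi_i:[\rho^4]^\ell\to\{\pm1\}$. Define the $\pm1$-valued functions
$$\chi_i=\sum_\beta\phi_i(\beta)[t_i=\beta],\qquad F=S_j(\chi_1,\dots,\chi_{4^j}).$$
Let $\mathcal G^\pm\subset\mathcal L$ list all illegal terms of order $4k$, together with $(1\mp F)g$ for all terms $g$ of order $3k$. For a linear functional $\lambda$ on $\mathcal L$, put
$$\|\lambda\|_\pm=\max_{g\in\mathcal G^\pm}|\lambda(g)|.$$

**Proposition 6 (Completeness and Soundness of the Test).**

1. For a YES instance, there is $\omega\in\Omega$ with the following property for every test. If $F(\omega)=1$, all of $\mathcal G^+$ vanishes at $\omega$. If $F(\omega)=-1$, all of $\mathcal G^-$ vanishes at $\omega$.
2. For a NO instance, with probability $1-o(1)$ over the probes, every linear functional $\lambda$ satisfies, for each sign,
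$$\Pr_{\rm test}\big[\,|\lambda(F)|>2Q^{3k}\|\lambda\|_\pm\big]\le n^{-3^j/2}.$$

The proof is in Appendix B. In the YES case, one evaluation functional annihilates one of the two lists in every test. In the NO case, a fixed functional that nearly annihilates a list is almost always small on $F$ as well.

### 3.4 The Hard Datasets

Choose $j$ so that $\kappa=\lfloor3^j/2\rfloor\ge300k/\epsilon$. This is possible because $3^j/2^j\to\infty$. Set $N=8n^\kappa$, and generate $N/8$ independent groups of eight points as follows.

Draw a test and a uniform integer $\tau\in[b/4,b/2]$. Form
$$p=\sum_{g\in\mathcal G^+}\xi_g\,g,\qquad q=\sum_{g\in\mathcal G^-}\xi'_g\,g,$$
where all coefficients are independent and uniform on $[b]$. For each label $y\in\{\pm1\}$, include the four feature vectors
$$
y\,2^k\big((F,-F)\pm2^\tau(p,q)\big),\qquad
y\,2^k\big((-F,F)\pm2^\tau(q,p)\big)\tag{2}
$$
in $\mathcal L\oplus\mathcal L$. We call these points of the *first* and *second kind*.

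When the instance is satisfiable, $p$ or $q$ vanishes at $\omega$, so one half of each feature vector reveals its label. Otherwise, the random factor $2^\tau$ scatters the nonzero values of every linear function over about $b/4$ scales.

## 4 Algorithm

The bound in Theorem 3 is attained, up to a universal constant, by an algorithm that looks at a single projection of the features.

**Theorem 7 (Matching Guarantee).** Given a $b$-bit dataset and $K\ge2$, a deterministic polynomial-time algorithm finds a partition $W\in\mathcal W_K$ with
$$J(W)\ge2^{-16}\min\{1,K/b\}.$$

The algorithm has four steps, which are analysed in Appendix D.

1. **Project.** Find $\theta\in[N^2]^d$ for which the integers $z_i=\theta^\top x_i$ are distinct.
2. **Center.** Subtract a median from the labels and put $T=\sum_iy_i^2$. Change the sign of the labels, if necessary, so that the positive ones contribute at least $T/2$. Call points with $y_i\le0$ *anchors*, and points with $y_i\ge\sqrt{T/(4N)}$ *signals*. Shift $z$ so that a median anchor has $z=0$. Change the sign of $z$, if necessary, so that signals with $z>0$ carry at least half of the signals' sum of squared labels.
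3. **Pair.** Among the signals with $z>0$, keep the half with the largest labels, rounding up. Sort them by increasing label. Sort the anchors with $z\le0$ by increasing $|z|$, and pair the $r$-th signal with the $r$-th anchor.
4. **Group.** Let $(i,i')$ be a signal–anchor pair. If $|z_{i'}|\le z_i$, give it the class $(\mathrm A,\lfloor\log(z_i/y_i)\rfloor)$. Otherwise give it the class $(\mathrm B,\lfloor\log y_i\rfloor,\lfloor\log|z_{i'}|\rfloor)$. Use as environments the $K-1$ classes whose signals have the largest sums of squared labels, or all classes if there are fewer. Put the remaining points in the last environment.

Since $J\le1$, Theorem 7 gives an approximation ratio for $J$ on all $b$-bit datasets, and for $h_K$ when $R^2=0$. Corollary 4 shows that both ratios are optimal up to a constant in its range of $b$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Theorem 7 also shows that the NO datasets have, up to a constant, the least heterogeneity of any $b$-bit dataset with $R^2=0$.

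**Remark 8 (Unrestricted Precision).** For distinct feature vectors of any precision, pair the $r$-th smallest label with the $r$-th largest. Each pair is fitted exactly, and the pairs together explain at least $N\operatorname{Var}(y)/2$. The best $K-1$ pairs give $J\ge\min\{1/2,(K-1)/N\}$. Hence the exponent $1-\epsilon$ in Theorem 3 cannot be raised above $1$.

## 5 Related Work

We know of no earlier computational lower bound for predictive heterogeneity. The closest work concerns mixed linear regression. Yi et al. (2014, Proposition 1) prove that deciding whether two linear models fit a dataset exactly is NP-hard. Amaldi and Mattavelli (2002) study the partition of a linear system into few feasible subsystems. Efficient recovery is possible under distributional assumptions on the features (Yi et al., 2014; Chen et al., 2014), and Ghosh et al. (2022) study the non-realizable problem. Hardness of exact fitting leaves open whether a constant fraction of the variance can be explained, or whether more components help. Theorem 3 settles both questions for the variance explained within environments.

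Large gaps are known for satisfying many linear equations with one vector (Amaldi and Kann, 1995). Feige and Reichman (2006) obtain a factor $N^{1-\epsilon}$. Guruswami and Raghavendra (2009) show hardness even when a $1-\epsilon$ fraction of the equations is satisfiable. Their positive cases leave some equations unfitted. In ours, two vectors fit every equation, and the negative case excludes approximate fits on arbitrary weighted subsets.

Several ingredients of the proof have earlier sources.

- Decoding a labeling from a linear solution of small support goes back to Arora et al. (1997).
- Functionals that annihilate low-degree multiples of constraints are the designs of proof complexity (Buss, 1998).
- Iterating a small function to separate degree from combinatorial complexity is an idea of Nisan and Wigderson (1995). The Sort function is due to Ambainis (2006). O'Donnell et al. (2014) use the gap between the degree $2^j$ and the certificate size $3^j$ of its iterates.
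- Our uniform bound over $\theta$ is a sample compression argument in the style of Littlestone and Warmuth (1986).
- Grouping by dyadic scale is a standard device, used for example for unique coverage (Demaine et al., 2008).

The new step is to turn the degree–certificate gap into soundness against arbitrary signed functionals, with only polynomial loss in numerical precision.

## 6 Discussion on the Scope of the Results

The lower bound is a worst-case asymptotic statement, and it does not contradict the experiments of Liu et al. It shows that a substantially stronger guarantee for IM needs assumptions on the features. Correct specification, balanced sub-populations, absence of noise and a large sample do not suffice.

Our reduction is randomized, and the constants in the two bounds are far apart. When $R^2>0$, Theorem 7 approximates $\sup_WJ(W)$ but need not approximate the difference $h_K$. We make no claim about the classification family.

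## 7 Conclusion

For linear regression on $b$-bit datasets with $\log N\le b\le N^{1-\epsilon}$, efficient information maximization with $K\ge2$ environments can guarantee a $\Theta(\min\{1,K/b\})$ fraction of the optimum and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no more. The lower bound already holds for two noiseless sub-populations of equal size.

## Appendix A. Proof of Lemma 5

Fix $\theta$ and $w$, and write $z_i=\theta^\top x_i$. By rescaling $\theta$, each interval $[t,2t]$ with $t>0$ contains at most $\mu N$ of the values $|z_i|$. Summing over dyadic intervals gives $\sum_{|z_i|\le t}|z_i|\le2t\mu N$. Therefore
$$\sum_iw_i|z_i|\le2t\mu N+\frac1t\sum_iw_iz_i^2 .$$
Optimizing over $t$ yields
$$\Big(\sum_iw_i|z_i|\Big)^2\le8\mu N\sum_iw_iz_i^2.\tag{3}$$

Let $P=\sum_iw_i$. If $P\le16\mu N$, then $\operatorname{ESS}(w)\le\sum_iw_iy_i^2=P\le16\mu N$. Otherwise, (3) gives
$$\sum_iw_i(z_i-\bar z)^2=\sum_iw_iz_i^2-\frac1P\Big(\sum_iw_iz_i\Big)^2\ge\frac12\sum_iw_iz_i^2 .$$
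Also, $|\sum_iw_i(z_i-\bar z)y_i|\le2\sum_iw_i|z_i|$. By (3), the ratio in (1) is at most $64\mu N$. ∎

## Appendix B. Proof of Proposition 6

For a YES instance, let $\omega$ give the vertices a satisfying labeling, and give each probe the value $(\psi_1(\omega_{u_1}),\dots,\psi_\ell(\omega_{u_\ell}))$. All illegal terms vanish at $\omega$, which proves part 1. For the rest of this appendix, the instance is a NO instance.

### B.1 Probes Have Many Values

A *list system* assigns a set $\Lambda_u\subseteq\Sigma$ to each left vertex. It is *rich* if $|\Lambda_u|\ge\rho$ for the left endpoints of at least a $1-\rho^{-2}$ fraction of edges. A probe *splits* the system if $|\psi_i(\Lambda_{u_i})|\ge\rho$ for some $i$.

**Lemma 9.** With probability $1-o(1)$, every rich list system is split by all but a $2/n$ fraction of the probes.

*Proof.* Fix a rich system. One entry of a probe fails to split it with probability at most $\rho^{-2}+\binom\rho2\rho^{-4}\le1/\rho$. A whole probe therefore fails with probability at most $\rho^{-\ell}\le1/n$. By the Chernoff bound, more than $2n^3$ probes fail with probability at most $e^{-n^3/3}$. There are at most $2^{n^2}$ list systems, so a union bound applies. ∎

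Fix probes with this property. Until Section B.4, fix a functional $\lambda$ such that
$$\lambda(1)=1,\qquad|\lambda(g)|<Q^{-3k}\quad\text{for all illegal terms }g\text{ of order }4k.\tag{4}$$

**Lemma 10.** Let $g$ be a term of order $2k-2$ with $|\lambda(g)|\ge Q^{-k}$. For all but a $2/n$ fraction of probes $t$, there are $\rho$ distinct values $\beta$, each with an indicator $\zeta_\beta$, such that
$$|\lambda(g\,\zeta_\beta\,[t=\beta])|\ge|\lambda(g)|/Q.$$

*Proof.* On functions spanned by terms of order two, define $\nu(f)=\lambda(gf)/\lambda(g)$. Then $\nu(1)=1$, and $|\nu|\le n^{-20}$ on illegal terms. Put
$$\Lambda_u=\{a:|\nu([u=a])|\ge n^{-3}\}.$$
For each right vertex $v$, choose $a_v$ with $|\nu([v=a_v])|\ge1/n$. This is possible because the indicators at $v$ sum to $1$.

For an edge $(u,v,\pi)$, write $A=\pi^{-1}(a_v)$. We have the identity
$$[v=a_v]-\sum_{a\in A}[u=a]=\sum_{a\notin A}[u=a][v=a_v]-\sum_{a\in A}\sum_{a'\ne a_v}[u=a][v=a'].$$
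The right side has at most $n^2$ terms, all illegal. Hence
$$\Big|\sum_{a\in A}\nu([u=a])\Big|\ge n^{-1}-n^{-18}\ge n^{-2},$$
so $A$ meets $\Lambda_u$.

Label each $v$ by $a_v$, and each $u$ by a uniform element of $\Lambda_u$ (arbitrarily if the list is empty). Each edge is satisfied with probability at least $1/|\Lambda_u|$. If the list system were not rich, the value of the instance would exceed $\rho^{-3}$. So it is rich.

Let $t$ split this system through its entry $(u_i,\psi_i)$. Choose $\rho$ labels $a\in\Lambda_{u_i}$ with distinct values $\psi_i(a)$. For each one, expand
$$[u_i=a]=\sum_\beta[u_i=a][t=\beta].$$
There are at most $n^5$ summands, so one has $|\nu|\ge n^{-8}>1/Q$. That summand cannot be illegal, and hence $\beta_i=\psi_i(a)$. The $\rho$ resulting values $\beta$ are therefore distinct. Lemma 9 completes the proof. ∎

### B.2 Extending along the Tree

Identify the inputs of $S_j$ with the leaves of the complete four-ary tree of height $j$. A *binary leaf set* of a node is obtained by choosing two of its children, two children of each chosen child, and so on down to the leaves. At height $i$ it has $2^i$ elements.

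Given the probes $t_l$ for $l$ in a set $U$ of at most $k$ leaves, a *fan on $U$* is a list of terms
$$g_r=\prod_{l\in U}\zeta_{l,r}\,[t_l=\beta_{l,r}],\qquad r\in[\rho],$$
with the following properties:

- each $\zeta_{l,r}$ is an indicator;
- for each $l$, the values $\beta_{l,1},\dots,\beta_{l,\rho}$ are distinct;
- $|\lambda(g_r)|\ge Q^{-|U|}$ for each $r$.

The list $g_1=\dots=g_\rho=1$ is a fan on the empty set.

**Lemma 11.** With probability at least $1-(4\rho/n)^{3^j}$ over the probes $t_l$ of the test, some binary leaf set of the root carries a fan.

*Proof.* Define $\delta_0=2\rho/n$ and $\delta_{i+1}=4\delta_i^3$. Consider a node of height $i$ and a fixed fan on at most $k-2^i$ leaves outside its subtree. We claim that this fan extends by a binary leaf set of the node, except with probability $\delta_i$ over the probes in the subtree.

For $i=0$, apply Lemma 10 to each of the $\rho$ terms of the fan. Except with probability $2\rho/n$, every term has $\rho$ admissible values of the new probe. We can choose distinct values for the $\rho$ terms greedily.

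At height $i+1$, examine the four children in order and try to extend the current fan into each. Keep every successful extension, and stop after two successes. Given the past, each attempt fails with probability at most $\delta_i$. Obtaining fewer than two successes requires three failures, which has probability at most $4\delta_i^3$. This proves the claim.

Apply the claim at the root to the empty fan. Since $2\delta_{i+1}=(2\delta_i)^3$, we have $\delta_j\le(4\rho/n)^{3^j}$. ∎

### B.3 A Low-Degree Identity

However the other inputs are fixed, $S_j$ is nonconstant on a binary leaf set. We need a proof of this fact that stays within low degree, because $\lambda$ is defined only on $\mathcal L$.

**Lemma 12.** Let $U$ be a binary leaf set of the tree of $S_i$. There are polynomials $c_\sigma$, indexed by $\sigma\in\{\pm1\}^U$, of degree less than $2^i$ in the variables outside $U$, such that the operator
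$$\Delta f=\sum_\sigma c_\sigma\cdot f|_{U=\sigma}$$
satisfies $\Delta1=0$ and $\Delta S_i=1$ on the Boolean cube.

*Proof.* For $i=0$, take $c_\sigma=\sigma/2$. For the inductive step, write
$$S_{i+1}=\tfrac12(G_1G_2+G_2G_3+G_3G_4-G_4G_1),$$
where the $G_a$ are copies of $S_i$. For each of the two chosen children $a$, let $\Delta_a$ be the operator given by induction. It commutes with multiplication by functions of the other children. Let $E_a$ set the variables of $U$ within child $a$ to $1$.

If the chosen children $a,a'$ are adjacent on the cycle $1,2,3,4$, take $\Delta=\pm2\Delta_a\Delta_{a'}$, using the sign of the monomial $G_aG_{a'}$. This operator annihilates the other three monomials.

If the chosen children are $1$ and $3$, then $\Delta_1S_{i+1}=(G_2-G_4)/2$ and $\Delta_3S_{i+1}=(G_2+G_4)/2$. Take
$$\Delta=G_2(\Delta_1E_3+E_1\Delta_3),$$
which gives $\Delta S_{i+1}=G_2^2=1$.

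If they are $2$ and $4$, then $\Delta_2S_{i+1}=(G_3+G_1)/2$ and $\Delta_4S_{i+1}=(G_3-G_1)/2$. Take $\Delta=G_3(\Delta_2E_4+E_2\Delta_4)$.

In all cases $\Delta1=0$, and the coefficients have degree less than $2^{i+1}$. ∎

### B.4 Soundness

Fix an arbitrary functional $\lambda$ and a sign. Since $1\mp F\in\mathcal G^\pm$, we have $|\lambda(F)|\le|\lambda(1)|+\|\lambda\|_\pm$. The event in Proposition 6 thus implies $|\lambda(1)|>Q^{3k}\|\lambda\|_\pm$. We may normalize $\lambda(1)=1$ and bound the probability that $\|\lambda\|_\pm<Q^{-3k}$. The illegal terms do not depend on the test, so this probability is zero unless (4) holds. Assume (4).

Reveal the probes $t_l$. Suppose that they admit a fan $g_1,\dots,g_\rho$ on a binary leaf set $U$ of the root, and fix one. Next reveal $\phi_l$ for $l\notin U$. Substitute the functions $\chi_l$, $l\notin U$, into $c_\sigma$ and into $S_j|_{U=\sigma}$, calling the latter result $F_\sigma$. Lemma 12 gives
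$$\sum_\sigma g_r\,c_\sigma\,(1\mp F_\sigma)=\mp g_r .$$
Each summand lies in $\mathcal L$, since its three factors have orders at most $2k$, $k$ and $k$. Hence for every $r$ there is a pattern $\sigma=\sigma^{(r)}$ with
$$|\lambda(g_r\,c_\sigma\,(1\mp F_\sigma))|\ge2^{-k}Q^{-k}.\tag{5}$$
These patterns are determined by what has been revealed.

Now reveal $\phi_l$ for $l\in U$. Call $r$ a *match* if $\phi_l(\beta_{l,r})=\sigma^{(r)}_l$ for all $l\in U$. Because the values $\beta_{l,r}$ are distinct for each $l$, the $\rho$ match events are independent. Each has probability $2^{-k}$.

If $r$ is a match, then $g_rF_{\sigma^{(r)}}=g_rF$ on $\Omega$. The function in (5) is then $(1\mp F)g_rc_{\sigma^{(r)}}$. The factor $g_rc_{\sigma^{(r)}}$ is a combination of terms of order $3k$ whose absolute coefficients sum to $O(Q^k)$. Thus (5) implies $\|\lambda\|_\pm=\Omega(Q^{-2k})$, which exceeds $Q^{-3k}$ for large $n$.

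Together with Lemma 11, this gives
$$\Pr\big[\|\lambda\|_\pm<Q^{-3k}\big]\le(4\rho/n)^{3^j}+(1-2^{-k})^\rho\le n^{-3^j/2}.$$
The last step uses that $k$ is constant and $\rho=\lceil\log^2n\rceil$. ∎

## Appendix C. Proof of Theorem 3 and Corollary 4

**Size and precision.** The choice of $\kappa$ gives $Q^k\le N^{\epsilon/30}$. Consequently,
$$d=2\dim\mathcal L\le2Q^{4k}\le N^{\epsilon/2},\qquad2^{b/4}\ge N^{1/4}\ge Q^{7k}.\tag{6}$$
Each list $\mathcal G^\pm$ has at most $2Q^{4k}$ members. The function $2^kF$, and $2^kg$ for each member $g$, have integer coordinates of magnitude $O(Q^k)$. The vectors in (2) thus have integer coordinates of magnitude $O(2^{b/2}bQ^{5k})$. By (6), this is at most $2^b$. The whole construction takes polynomial time.

**Distinctness.** Fix a probe $t$ with first entry $(u_1,\psi_1)$, and a label $a$. The illegal terms $[u_1=a][t=\beta]$ with $\beta_1\ne\psi_1(a)$ are nonzero and have disjoint supports. There are at least $n$ of them. Hence, conditionally on the tests, each sum $p$ or $q$ equals any given function with probability at most $b^{-n}$.

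Apart from the factor $2^k$, the first halves of the feature vectors in a group are $\pm F\pm2^\tau p$ and $\pm F\pm2^\tau q$. Condition on all tests and exponents. The difference between the first halves of two points is either $\pm2F\ne0$, or a nonzero multiple of one of the random sums plus a function independent of that sum. So all feature vectors are distinct, except with probability $N^2b^{-n}=o(1)$.

**The pooled model.** Within each group, $\sum_iy_i=0$ and $\sum_iy_ix_i=0$. Thus $\operatorname{Var}(y)=1$, and (1) gives $R^2=0$.

**YES instances.** Take $\omega$ from Proposition 6, and define
$$\theta_1^\top(f,f')=2^{-k}f(\omega),\qquad\theta_2^\top(f,f')=2^{-k}f'(\omega).$$
In a group with $F(\omega)=1$, we have $p(\omega)=0$. Then $\theta_1$ fits the four points of the first kind, and $\theta_2$ fits the four of the second kind. If $F(\omega)=-1$, then $q(\omega)=0$ and the roles are exchanged. Each model therefore receives half of the points, with mean label zero, and fits them exactly. This division has $J=1$.

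**NO instances: a fixed linear function.** Fix probes for which Proposition 6(2) holds, and fix $\theta$. Write $\theta^\top(2^kf,2^kf')=\lambda_1(f)+\lambda_2(f')$. On the points of the first kind in a random group, $\theta$ takes the values $\pm(\alpha\pm2^\tau\gamma)$, where
$$\alpha=\lambda_1(F)-\lambda_2(F),\qquad\gamma=\lambda_1(p)+\lambda_2(q).$$
Put $M=\max\{\|\lambda_1\|_+,\|\lambda_2\|_-\}$. Since $n^{-3^j/2}\le8/N\le1/b$, Proposition 6 gives
$$|\alpha|\le4Q^{3k}M$$
except with probability $2/b$. Condition on a test for which this holds.

If $M=0$, all four values are zero. If $M>0$, condition also on all coefficients of $p$ and $q$ except one attaining $M$. Then $\gamma$ is uniform on an arithmetic progression with $b$ terms and step $M$. So $|\gamma|\ge M/2$ except with probability $1/b$. In that case, (6) gives
$$|\alpha|\le8Q^{3k}|\gamma|\le\tfrac12\,2^\tau|\gamma|.$$
One of the four values can now have magnitude in $[1,2]$ only if $2^\tau|\gamma|\in[2/3,4]$. This holds for at most three of the at least $b/5$ choices of $\tau$.

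The total probability is at most $(2+1+15)/b=18/b$. Points of the second kind are handled by exchanging $\lambda_1$ and $\lambda_2$. Say that $\theta$ *hits* a group if the group contains a point with $1\le|\theta^\top x|\le2$. We have shown that
$$\Pr[\theta\text{ hits a random group}]\le36/b.\tag{7}$$

**NO instances: all linear functions.** A *description* consists of at most $d$ sample indices $i$, each with a target in $\{1,2\}$. It determines the minimum-norm vector $\theta'$ for which every $\theta'^\top x_i$ equals its target, if such a vector exists. There are at most $(2N+1)^d$ descriptions.

Fix a description and condition on the groups it mentions. The other groups are independent of $\theta'$. By (7) and the Chernoff bound, $\theta'$ hits more than $9N/b$ of them with probability at most $e^{-3N/(2b)}$. Since $N/b\ge N^\epsilon$ and $d\le N^{\epsilon/2}$, a union bound applies. With probability $1-o(1)$, every described vector hits at most $d+9N/b\le10N/b$ groups.

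Now take any $\theta$, and let $I=\{i:1\le\theta^\top x_i\le2\}$. Each group is closed under negation, so the groups hit by $\theta$ are exactly those meeting $I$. The polyhedron
$$\{\theta':1\le\theta'^\top x_i\le2\text{ for all }i\in I\}$$
is nonempty. A minimal face of it is an affine subspace defined by making at most $d$ of these constraints tight (Schrijver, 1986, Theorem 8.4). The polyhedron therefore contains a described vector, which hits every group hit by $\theta$. We conclude that, for every $\theta$,
$$\#\{i:1\le|\theta^\top x_i|\le2\}\le80N/b.$$
Lemma 5 gives $J(W)\le64\cdot80\,K/b\le2^{13}K/b$ for every $K$ and every $W\in\mathcal W_K$. This proves Theorem 3. ∎

**Proof of Corollary 4.** Run the supposed algorithm, with its polynomial time bound, on the output of the reduction. Compute $J(W)$ exactly by weighted least squares, and accept if it exceeds $2^{13}K/b$. A YES instance is accepted with probability at least $2/3-o(1)$, and a NO instance with probability $o(1)$. This would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

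## Appendix D. Proof of Theorem 7

**The steps are well defined.** Choose the coordinates of $\theta$ in order. A pair of feature vectors whose last differing coordinate is $l$ excludes at most one value of $\theta_l$. There are fewer than $N^2$ pairs, so Step 1 succeeds. Since $d\le N\le2^b$, after the shift all $z_i$ are integers with $|z_i|\le2^{4b+1}$. No signal has $z_i=0$.

Shifts and sign changes do not affect explained sums of squares, and $T\ge N\operatorname{Var}(y)$. Positive labels below the signal threshold contribute at most $T/4$ to $T$. The signals therefore contribute at least $T/4$, those with $z>0$ at least $T/8$, and those kept in Step 3 at least $T/16$.

There are at most $N/2$ signals, so at most $\lceil N/4\rceil$ are kept. There are at least $N/2$ anchors, so at least $\lceil N/4\rceil$ have $z\le0$. Hence the pairing exists.

**There are few classes.** Signal labels lie in $[\sqrt{T/(4N)},\sqrt T]$, so their logarithms lie in an interval of length at most $b+1$. For nonzero $z$, we have $\log|z|\in[0,4b+1]$. This gives at most $5b+3$ classes of type A.

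Along the list of pairs, both indices of a type B class are nondecreasing. They take at most $b+2$ and $4b+2$ values, so there are at most $5b+3$ classes of type B. In total there are at most $16b$ classes.

**Each class explains its signals.** Consider a class of $m$ pairs $(i,i')$. We show that its explained sum of squares is at least $\frac1{128}\sum_iy_i^2$, where the sum runs over its signals. In (1), we use a positive multiple $u$ of $z$. Let $\bar u$ be its mean over the $2m$ points of the class, and let
$$C=\sum_i(u_i-\bar u)y_i+\sum_{i'}(u_{i'}-\bar u)y_{i'}.$$

*Type A.* Scale so that $y_i\le u_i<2y_i$ for all signals, and put $A=\sum_iu_iy_i$. Then $\sum_iy_i^2\le A$ and $\sum_iu_i^2\le2A$. Since $-u_i\le u_{i'}\le0$, we have
$$0\le\bar u\le\frac1{2m}\sum_iu_i.$$
The anchors thus contribute nonnegatively to $C$. By Cauchy–Schwarz,
$$C\ge A-\frac1{2m}\Big(\sum_iu_i\Big)\Big(\sum_iy_i\Big)\ge\Big(1-\frac1{\sqrt2}\Big)A\ge\frac A4 .$$
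The denominator in (1) is at most $2\sum_iu_i^2\le4A$. So the class explains at least $A/64\ge\frac1{64}\sum_iy_i^2$.

*Type B.* Scale so that $u_{i'}\in(-2,-1]$ for all anchors, and choose $Y$ with $y_i\in[Y,2Y)$ for all signals. Since $0<u_i<|u_{i'}|$, we have $-1<\bar u<0$. The anchors again contribute nonnegatively to $C$, and every $u_i-\bar u$ is positive. Therefore
$$C\ge Y\sum_i(u_i-\bar u)=\frac Y2\sum_{(i,i')}(u_i-u_{i'})\ge\frac{mY}2 .$$
The denominator in (1) is at most $8m$. So the class explains at least $mY^2/32\ge\frac1{128}\sum_iy_i^2$.

**The total.** The selected classes contain at least a $\min\{1,(K-1)/(16b)\}$ fraction of the kept signals' sum of squared labels. The last environment has nonnegative $\operatorname{ESS}$. Hence
$$J(W)\ge\frac1{128}\cdot\frac1{16}\cdot\min\Big\{1,\frac{K-1}{16b}\Big\}\ge2^{-16}\min\{1,K/b\}.$$
All steps can be carried out in polynomial time with rational arithmetic. ∎
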